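# Finding the Mode of a Kernel Density Estimate on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** How hard is it to find a unit vector $x$ that maximizes $\frac1n\sum_{i=1}^n e^{\kappa(\langle p_i,x\rangle-1)}$, for unit vectors $p_1,\dots,p_n\in\mathbb R^d$? This function is the von Mises–Fisher kernel density estimate (KDE), the standard density estimate for directional data. It is also the Gaussian KDE restricted to the sphere.

We give a randomized algorithm that finds a $(1-\varepsilon)$-approximate mode, for any dimension and bandwidth, using $\mathrm{poly}(n,d)\cdot\exp\big(\varepsilon^{-1/2}\log^2 n\cdot\mathrm{polylog}\frac1\varepsilon\big)$ real operations. It bounds the KDE from below by a random cubic polynomial, and maximizes the cubic by a new method whose error bound improves with each phase.

Assuming that tensor PCA needs nearly exponential time close to its statistical threshold, the exponent $1/2$ is optimal, even for $\kappa=1$. Under the same assumption, constant $\varepsilon$ with unrestricted $\kappa$ requires time $\exp((\log n)^{3/2-o(1)})$.

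We also prove worst-case hardness. Finding a $(1-1/n)$-approximate mode is NP-hard for $\kappa=1$. Under the randomized Exponential Time Hypothesis (ETH), any constant-factor approximation with unrestricted $\kappa$ requires time $\exp((\log n)^{4/3-o(1)})$, so there is no polynomial-time approximation scheme.

## 1 Introduction

Orientations, normalized embeddings, and vectors compared by cosine similarity all lie on a sphere. Their density is usually estimated with the von Mises–Fisher kernel [9],
$$K(x,p)=e^{\kappa(\langle x,p\rangle-1)}=e^{-\kappa|x-p|^2/2},\qquad x,p\in\mathbb S^{d-1},$$
where the concentration $\kappa>0$ sets the bandwidth. The highest point of the estimate gives the most typical direction in the data. In practice it is sought with directional mean-shift, which has local convergence guarantees [22] but can stop at a lower peak. This paper studies the cost of a global guarantee when the dimension is part of the input.

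**Problem Definition.** For a set $P\subset\mathbb S^{d-1}$ of $n$ points, with $d\ge2$, let
$$\mathcal G_P(x)=\frac1n\sum_{p\in P}K(x,p),$$
and let $x^*$ maximize $\mathcal G_P$ over the sphere. A unit vector $x$ is an *$\alpha$-approximate mode* if $\mathcal G_P(x)\ge\alpha\,\mathcal G_P(x^*)$. The algorithm is given a number $0<\rho\le\mathcal G_P(x^*)$, and $\rho=1/n$ is always valid.

For upper bounds we count operations on real numbers. We treat elementary functions, Gaussian sampling and symmetric eigendecomposition as polynomial-time primitives. Lower bounds are for Turing machines and rational inputs. Logarithms are natural.

**Known Results.** For the Gaussian KDE on all of $\mathbb R^d$, Lee, Li, Musco, Phillips and Tai [15] combined random projection with polynomial system solving. At constant success probability, their algorithm takes time
$$O(nd)+\Big(\log\frac1{\varepsilon\rho}\Big)^{O(\varepsilon^{-2}\log^3\frac1{\varepsilon\rho})}.$$

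Luo, Musco and Widdershoven [16] extended the projection to other kernels. They observed that sparse convex combinations [5, 19] give time $d\cdot2^{O(\log^2n)}$ for constant $\varepsilon$. They also proved NP-hardness for the discontinuous box kernel, and asked for hardness results for kernels used in practice. For the directional KDE, we know of no earlier hardness result and no earlier study of the best dependence on $\varepsilon$.

**Related Work.** Additive approximation of a polynomial on the sphere is usually measured against the Frobenius norm of its coefficients. The algorithms of Fernandez de la Vega et al. [8] and of Jeronimo, Wu and Xu [11] take time exponential in $\varepsilon^{-2}$; see also [2]. Our cubic algorithm measures error against a larger, nuclear-type norm, which is the norm that a KDE supplies.

Several of our ingredients have precedents:

- Contracting a tensor with random vectors appears in Khot and Naor [12] and Bhattiprolu et al. [6].
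- Paying for a shift of a Gaussian is the idea behind Talagrand's proof of the dual Sudakov inequality [14].
- Our treatment of the linear term is a nonlinear version of the Lanczos iteration.

Our quasi-polynomial lower bounds are in the spirit of those for the $2\to4$ norm [4], although the reductions differ.

**Our Approach and Result.** The cubic Taylor polynomial of $e^t$ lies below $e^t$ on the whole real line, and its error is of fourth order. Expanding every kernel around a random point therefore gives a cubic that lies below the KDE everywhere. With useful probability it is almost exact at the mode (Section 3).

The main work is to maximize this cubic (Section 2). We guess a few coordinates of the maximizer and complete them with an eigenvector of the Hessian. Suppose that this loses at most $E$. Then the cubic term must be $O(E)$ along every direction in which the quadratic term is nearly optimal. This forces its Frobenius norm on those directions to be $O(\sqrt E)$. Using this bound, about $E^{-1/2}$ further guesses halve the loss. Repeating until $E\approx\varepsilon$ gives the following result, proved in Section 4.

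**Theorem 1 (Approximation scheme).** *Let $0<\varepsilon\le1/2$ and $L=1+\min\{\kappa,\log\frac1{\varepsilon\rho}\}$. With probability at least $1-\delta$, a $(1-\varepsilon)$-approximate mode can be found in time*
$$\mathrm{poly}(n,d)\cdot\exp\Big(O\Big(\frac{L^2}{\sqrt\varepsilon}\log^2\frac1\varepsilon\Big)\Big)\cdot\log\frac2\delta .$$

The algorithm also works in $\mathbb R^d$, where it lowers the power of $1/\varepsilon$ in the exponent of [15] from $2$ to $1/2$ (Remark 13).

To show that $1/2$ is optimal on the sphere, we use tensor PCA [17]. Let $G$ be an $N\times N\times N$ tensor of independent standard Gaussians, and let $v$ be uniform in $\{\pm N^{-1/2}\}^N$.

**Tensor PCA hypothesis.** *For every $\delta>0$, no randomized algorithm running in time $\exp(O(N^{1-\delta}))$ distinguishes $G$ from $G+10\sqrt N\,v^{\otimes3}$ with error probability $o(1)$.*

At signal strength $\lambda$, the best known algorithms take time roughly $\exp(N^3/\lambda^4)$. This trade-off is conjectured to be optimal [21], and low-degree lower bounds support it [13]. We assume only its endpoint $\lambda=\Theta(\sqrt N)$.

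**Theorem 2 (Average-case lower bounds).** *Assume the tensor PCA hypothesis, and fix $\delta>0$. No randomized algorithm finds a $(1-\varepsilon)$-approximate mode*

1. *in time $\mathrm{poly}(n,d)\exp(\varepsilon^{-1/2+\delta})$ for all $\varepsilon$, even when $\kappa=1$; or*
2. *in time $\mathrm{poly}(n,d)\exp((\log n)^{3/2-\delta})$ for all $\kappa$, for any fixed $\varepsilon\in(0,1)$.*

**Theorem 3 (Worst-case lower bounds).** *Finding a $(1-1/n)$-approximate mode is NP-hard, even when $\kappa=1$. Under randomized ETH, for each fixed $\delta>0$, no randomized algorithm finds*

1. *a $(1-\varepsilon)$-approximate mode in time $\mathrm{poly}(n,d)\exp(\varepsilon^{-1/3+\delta})$ for all $\varepsilon$, even when $\kappa=1$;*
2. *a constant-factor approximate mode in time $\mathrm{poly}(n,d)\exp((\log n)^{4/3-\delta})$ for all $\kappa$; or*
3. *an $\exp(-(\log n)^{1-\delta})$-approximate mode in polynomial time for all $\kappa$.*

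Both theorems are proved in Section 5. Under the tensor PCA hypothesis, the power of $1/\varepsilon$ in the exponent is thus exactly $1/2$. The power of $\log n$ lies between $3/2$ and $2$, and we do not close this gap. The lower bounds use the constraint $|x|=1$, and we do not claim them for the Gaussian KDE on $\mathbb R^d$.

## 2 Cubic maximization via guessed coordinates

We write $\mathbb B$ for the closed unit ball and $\Pi_U$ for orthogonal projection onto a subspace $U$. For a symmetric trilinear form $T$, we abbreviate $T(u,u,u)$ to $T(u)$ and regard $T(u,v,\cdot)$ as a vector.

We begin with the price of guessing a noisy copy of an unknown vector.

**Lemma 4.** *An event of probability at least $1/2$ under $\mathcal N(a,\sigma^2I)$ has probability at least $\frac14e^{-|a|^2/\sigma^2}$ under $\mathcal N(0,\sigma^2I)$.*

*Proof.* Under $\mathcal N(0,\sigma^2I)$, the likelihood ratio has second moment $e^{|a|^2/\sigma^2}$. Apply Cauchy–Schwarz. ∎

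A *cubic of weight at most $\beta$* is a function given in the form
$$q(x)=\sum_{i=1}^n\phi_i(\langle a_i,x\rangle).$$
Here $|a_i|\le1$, and $\phi_i$ is a polynomial of degree at most three. We require that $|\phi_i'|,|\phi_i''|,|\phi_i'''|\le\beta_i$ on $[-1,1]$, for numbers with $\sum_i\beta_i\le\beta$.

**Theorem 5.** *Let $q$ be a cubic of weight at most $\beta$, and let $0<\varepsilon\le1/2$. With probability at least $1/2$, a point $x\in\mathbb B$ with $q(x)\ge\max_{\mathbb B}q-\varepsilon\beta$ can be found in time $\mathrm{poly}(n,d)\exp(O(\varepsilon^{-1/2}\log^2\frac1\varepsilon))$.*

For the rest of this section, scale so that $\beta=1$. Fix a maximizer $x^\circ\in\mathbb B$, and put $\mathrm{OPT}=q(x^\circ)$. Define
$$T=\frac16\sum_i\phi_i'''\,a_i^{\otimes3},\qquad \Sigma=\sum_i\beta_i\,a_ia_i^\top .$$
Then $\operatorname{tr}\Sigma\le1$, and $q$ is $1$-Lipschitz on $\mathbb B$. For $x\in\mathbb B$, Cauchy–Schwarz gives
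$$|u^\top\nabla^2q(x)\,v|\le(u^\top\Sigma u)^{1/2}(v^\top\Sigma v)^{1/2}. \tag{1}$$

### 2.1 States and Their Defect

A *state* is a subspace $U$ of undetermined directions together with a center $c\perp U$. Initially $U=\mathbb R^d$ and $c=0$. Let $\eta=c_0\varepsilon^2$ for a small absolute constant $c_0$. States change only through the following operation.

> $\mathsf{Fix}(v)$: If $\Pi_Uv=0$, do nothing. Otherwise let $v'=\Pi_Uv/|\Pi_Uv|$, and guess $\theta$ uniformly from $\eta\mathbb Z\cap[-1,1]$. Set $c\leftarrow c+\theta v'$ and $U\leftarrow U\cap v'^\perp$. Abandon the run if $|c|>1$.

After this operation, $U\perp v$. A guess is *right* if $\theta$ equals $\langle v',x^\circ\rangle$ rounded toward zero to the grid. This has probability at least $\eta/3$. The lemmas below concern runs in which every guess is right.

The *residual* is $z=\Pi_Ux^\circ$. Rounding toward zero ensures that $c+z\in\mathbb B$. A run will call $\mathsf{Fix}$ only $O(\varepsilon^{-1/2}\log\frac1\varepsilon)$ times, so a suitable $c_0$ gives $|c+z-x^\circ|\le\varepsilon$. Hence
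$$q(c+z)\ge\mathrm{OPT}-\varepsilon. \tag{2}$$
The *defect* of the state is
$$|\langle\nabla q(c),z\rangle|+|T(z)|.$$
The algorithm knows neither $z$ nor the defect. The initial defect is at most $2$.

The following quantities can be computed from the state.

- Let $r=\sqrt{1-|c|^2}$, and let $H(u)=\frac12u^\top\nabla^2q(c)u$ for $u\in U$.
- Let $\lambda=\max_{u\in U\cap\mathbb B}H(u)$, so that $\lambda\ge0$.
- If $\lambda>0$, let $e\in U$ be a unit vector with $H(e)=\lambda$. Otherwise let $e=0$.
- Let $A(u)=\lambda|u|^2-H(u)$ on $U$.

We identify quadratic forms with symmetric matrices. By (1), $0\preceq A\preceq I$.

**Lemma 6.** *Suppose that the defect is at most $E$, where $E\ge\varepsilon$. Then:*

1. *one of the two points $c\pm re$ has value at least $\mathrm{OPT}-2E$;*
2. *$A(z)\le2E$;*
3. *if $u\in U$, $|u|\le r$, $u\perp e$ and $T(e,e,u)=0$, then $|T(u)|\le8E+2A(u)$.*

*Proof.* Put $\omega(u)=\langle\nabla q(c),u\rangle+T(u)$. For $u\in U$, Taylor expansion is exact:
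$$q(c+u)=q(c)+\lambda|u|^2-A(u)+\omega(u).$$
The average value at $c\pm re$ is $b=q(c)+\lambda r^2$, so $b\le\mathrm{OPT}$. Since $|z|\le r$, inequality (2) gives
$$\mathrm{OPT}\le b-A(z)+2E.$$
This proves the first two claims.

For the third, consider the points $c+u\pm\sqrt{r^2-|u|^2}\,e$. Both lie in $\mathbb B$. Since $T(e,e,u)=0$, their average value is $b-A(u)+\omega(u)$, and this is at most $\mathrm{OPT}\le b+2E$. Applying the same argument to $-u$ gives
$$|\omega(u)|\le2E+A(u).$$
Finally, $\frac34T(u)=\omega(u)-2\omega(u/2)$, so $\frac34|T(u)|\le6E+\frac32A(u)$. ∎

### 2.2 Algorithm for Halving the Defect

Lemma 6 controls both $z$ and $T$ in the norm defined by $r^{-2}I+A/E$. We round the eigenvalues of this matrix so that it has few eigenspaces, and call the result $M$. The operation $\mathsf{Reveal}(v)$ calls $\mathsf{Fix}$ on the projection of $v$ onto each eigenspace of $M$.

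---

**Algorithm 1: Halving the defect**

**Input:** a state $(U,c)$ and a level $E\in[\varepsilon,2]$.

1. Compute $r$, $e$ and $A$. If $r=0$, return. Let $M$ be the matrix $r^{-2}I+A/E$ on $U$, with each eigenvalue rounded up to a power of two. Keep $M$ fixed for this call.
2. Call $\mathsf{Reveal}(e)$ and $\mathsf{Reveal}(T(e,e,\cdot))$. Let $U_1$ be the resulting subspace. On $U_1$, define
$$S(u,v,w)=T(M^{-1/2}u,M^{-1/2}v,M^{-1/2}w).$$
3. Set $D=\lceil800/\sqrt E\rceil$. Reveal the top $D$ eigenvectors of the quadratic form $u\mapsto\|S(u,\cdot,\cdot)\|_F^2$ on $U_1$, or all of them if there are fewer.
4. Repeat at most $10^6$ times:
   - (a) Choose $k$ uniformly from $\{1,\dots,D\}$. Call $\mathsf{Reveal}(\nabla q(c))$ a total of $k$ times, each time with the current $c$.
   - (b) With probability $1/2$, return.
   - (c) Draw $y,y'$ independently from $\mathcal N(0,\Pi_U/D)$, and call $\mathsf{Reveal}(S(y,y',\cdot))$.

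---

The eigenvalues of $r^{-2}I+A/E$ are within a factor $1+1/E$ of each other. So $M$ has $O(\log\frac1\varepsilon)$ eigenspaces.

By induction, the current $U$ is always a direct sum of subspaces of these eigenspaces. Thus $\Pi_U$ commutes with $M$. It follows that the rescaled residual $\hat z=M^{1/2}z$ lies in $U$, and that it changes only by orthogonal projection onto the new $U$. Also, $U\perp v$ after $\mathsf{Reveal}(v)$.

If $r=0$, then $z=0$ and the defect vanishes. In the next three lemmas, assume that the input state has $r>0$ and defect at most $E$.

**Lemma 7.** *From the end of Step 3 onward,*
$$|\hat z|^2\le6,\qquad |S(u,v,w)|\le10E\,|u||v||w|,\qquad \|S\|_F^2\le2E,\qquad \|S(\hat z,\cdot,\cdot)\|_F^2\le\frac{12E}D .$$

*Proof.* At the start of the call, Lemma 6 gives
$$|\hat z|^2\le2\big(|z|^2/r^2+A(z)/E\big)\le6.$$
Later projections can only decrease this norm.

Let $u\in U_1$ be a unit vector, and put $u'=M^{-1/2}u$. Then $u'\in U_1$, $|u'|\le r$ and $A(u')\le E$. By Step 2, the third part of Lemma 6 applies to $u'$, so $|S(u)|\le10E$. Banach's theorem [3] states that a symmetric multilinear form on a Euclidean space attains its norm at equal arguments. This gives the second bound.

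Write $S=\sum_i\tau_i\,b_i^{\otimes3}$, with $\tau_i=\phi_i'''/6$ and $b_i=M^{-1/2}\Pi_{U_1}a_i$. We have $\sum_i|\tau_i|\le1/6$, and $|b_i|\le1$ because $M\succeq I$. Hence
$$\|S\|_F^2=\sum_i\tau_i\,S(b_i)\le\frac{10E}6\le2E.$$

The form in Step 3 is positive semidefinite and has trace $\|S\|_F^2$. Its eigenvalues after the first $D$ are therefore at most $2E/D$. Since $\hat z$ is orthogonal to the first $D$ eigenvectors, the last bound follows. ∎

**Lemma 8.** *Whenever Step 4(a) starts, some choice of $k$ leads to $|\langle\nabla q(c),z\rangle|\le E/4$.*

*Proof.* Imagine performing $D+1$ reveals with right guesses. Let $U^{(j)}$, $c_j$ and $z_j$ be the subspace, center and residual after $j$ of them. Let $W_j$ be the orthogonal complement of $U^{(j+1)}$ in $U^{(j)}$, and put $w_j=z_j-z_{j+1}$.

The spaces $W_j$ are mutually orthogonal. Both $w_j$ and $c_{j+1}-c_j$ lie in $W_j$. Rounding toward zero gives $|c_{j+1}-c_j|\le|w_j|$.

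For $1\le k\le D$, we have $z_{k+1}\perp\nabla q(c_k)$ and $w_k\perp\nabla q(c_{k-1})$. Therefore
$$\langle\nabla q(c_k),z_k\rangle=\langle\nabla q(c_k)-\nabla q(c_{k-1}),w_k\rangle .$$
By (1), its absolute value is at most $\gamma_{k-1}\gamma_k$, where $\gamma_j=|w_j|\,(\operatorname{tr}\Sigma\Pi_{W_j})^{1/2}$. Cauchy–Schwarz gives
$$\sum_{j=0}^D\gamma_j\le|z_0|\,(\operatorname{tr}\Sigma)^{1/2}\le1.$$
So some $k$ has $\gamma_{k-1}+\gamma_k\le2/D$. For this $k$, we get $\gamma_{k-1}\gamma_k\le D^{-2}\le E/4$. ∎

**Lemma 9.** *Suppose that $|T(z)|>E/4$ when Step 4(c) starts. With probability at least $\frac14e^{-12D}$ over $y,y'$, this step decreases $|\hat z|^2$ by at least $305^{-2}$.*

*Proof.* First suppose that $y=\hat z+g$ and $y'=\hat z+g'$, where $g,g'$ are independent with law $\mathcal N(0,\Pi_U/D)$. Put $v=S(y,y',\cdot)$ and $v_0=S(\hat z,\hat z,\cdot)$. The three terms of
$$v-v_0=S(g,\hat z,\cdot)+S(\hat z,g',\cdot)+S(g,g',\cdot)$$
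are centered and uncorrelated. Lemma 7 gives
$$\mathbb E|v-v_0|^2\le\frac2D\|S(\hat z,\cdot,\cdot)\|_F^2+\frac1{D^2}\|S\|_F^2\le\frac{26E}{D^2}\le\frac12\Big(\frac E{100}\Big)^2 .$$
Thus $|v-v_0|\le E/100$ with probability at least $1/2$. The pair $(\hat z,\hat z)$ has squared norm at most $12$. By Lemma 4, the same event has probability at least $\frac14e^{-12D}$ under the distribution that the algorithm uses.

Assume that this event holds. We have $|v_0|\le60E$ and $\langle v_0,\hat z\rangle=T(z)$. Hence
$$|v|\le61E,\qquad |\langle v,\hat z\rangle|\ge\frac E4-\frac{\sqrt6\,E}{100}\ge\frac E5 .$$
The new rescaled residual $\hat z'$ is orthogonal to $v$, so $|\hat z-\hat z'|\ge1/305$. It is an orthogonal projection of $\hat z$, so $|\hat z'|^2=|\hat z|^2-|\hat z-\hat z'|^2$. ∎

*Proof of Theorem 5.* Consider a call of Algorithm 1 with the following properties:

- every guess is right;
- every $k$ is as in Lemma 8;
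- Step 4(b) returns exactly when $|T(z)|\le E/4$;
- every execution of Step 4(c) achieves the decrease in Lemma 9.

Since $|\hat z|^2\le6$, Step 4(c) runs at most $6\cdot305^2<10^6$ times. The call therefore returns with defect at most $E/2$.

A call invokes $\mathsf{Fix}$ at most $O(D\log\frac1\varepsilon)$ times. Apart from these guesses, it makes $O(1)$ random choices. Each of them has the required outcome with conditional probability $e^{-O(D)}$. So all four properties hold with probability at least $\exp(-O(E^{-1/2}\log^2\frac1\varepsilon))$.

A run calls Algorithm 1 with $E=2,1,\frac12,\dots$ for as long as $E\ge2\varepsilon$. It then outputs the better of $c\pm re$, computed from the final state. The values $E^{-1/2}$ sum to $O(\varepsilon^{-1/2})$, which confirms the bound on the number of calls to $\mathsf{Fix}$ used for (2).

With probability at least $\exp(-O(\varepsilon^{-1/2}\log^2\frac1\varepsilon))$, the final defect is at most $2\varepsilon$. By Lemma 6, the output then has value at least $\mathrm{OPT}-4\varepsilon$. Each run takes time $\mathrm{poly}(n,d,1/\varepsilon)$. Repeat the run, keep the best output, and replace $\varepsilon$ by $\varepsilon/4$. ∎

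## 3 Reduction from exponential sums to cubics

Let $R\ge1$, and consider
$$F(u)=\sum_{i=1}^nw_i\,e^{\langle\xi_i,u\rangle},\qquad w_i>0,\quad|\xi_i|\le R.$$
Let $u^*$ maximize $F$ over $\mathbb B$. Put $P_3(t)=1+t+t^2/2+t^3/6$. The Lagrange remainder formula gives, for every real $t$,
$$0\le1-e^{-t}P_3(t)\le t^4e^{|t|}/24. \tag{3}$$

For $y\in\mathbb R^d$, let $s_i$ be the point of $[-R,R]$ closest to $\langle\xi_i,y\rangle$. Define
$$q_y(u)=\sum_iw_ie^{s_i}P_3(\langle\xi_i,u\rangle-s_i),\qquad W_y=\sum_iw_ie^{s_i}.$$

**Lemma 10.** *For every $y$, we have $q_y\le F$, and $q_y$ is a cubic of weight at most $5R^3W_y$. Let $0<\varepsilon\le1/2$, $\sigma=(\varepsilon/8)^{1/4}/R$ and $y\sim\mathcal N(0,\sigma^2I)$. With probability at least $\frac14\exp(-R^2\sqrt{8/\varepsilon})$,*
$$q_y(u^*)\ge(1-\varepsilon)F(u^*)\qquad\text{and}\qquad W_y\le16F(u^*).$$

*Proof.* The inequality $q_y\le F$ follows from (3), since the weights are positive.

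Take $a_i=\xi_i/R$ and $\phi_i(t)=w_ie^{s_i}P_3(Rt-s_i)$. On $[-1,1]$ we have $|Rt-s_i|\le2R$. So the first three derivatives of $\phi_i$ are bounded by $5R^3w_ie^{s_i}$, which proves the weight bound.

By Lemma 4, it remains to show that the two inequalities hold with probability at least $1/2$ when $y\sim\mathcal N(u^*,\sigma^2I)$. Put
$$t_i=\langle\xi_i,u^*\rangle-s_i,\qquad \pi_i=w_ie^{\langle\xi_i,u^*\rangle}/F(u^*).$$
The $\pi_i$ sum to one. Also $|t_i|\le|\langle\xi_i,y-u^*\rangle|$, which is stochastically dominated by $\sigma R|Z|$ for a standard Gaussian $Z$.

We use $\sigma R\le1$ and $\mathbb EZ^4e^{|Z|}\le2\,\mathbb EZ^4e^Z=20\sqrt e<48$. By (3),
$$\mathbb E\Big[1-\frac{q_y(u^*)}{F(u^*)}\Big]=\sum_i\pi_i\,\mathbb E\big[1-e^{-t_i}P_3(t_i)\big]\le2(\sigma R)^4=\frac\varepsilon4 .$$
Similarly,
$$\frac{\mathbb EW_y}{F(u^*)}=\sum_i\pi_i\,\mathbb Ee^{-t_i}\le\mathbb Ee^{|Z|}\le4.$$
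By Markov's inequality, each required inequality fails with probability at most $1/4$. ∎

**Theorem 11.** *Let $0<\varepsilon\le1/2$. With probability at least $1/2$, a unit vector $u$ with $F(u)\ge(1-2\varepsilon)F(u^*)$ can be found in time $\mathrm{poly}(n,d)\exp(O(R^2\varepsilon^{-1/2}\log^2\frac1\varepsilon))$.*

*Proof.* Draw $y$ as in Lemma 10. Apply Theorem 5 to $q_y$, with weight $5R^3W_y$ and accuracy $\varepsilon/(80R^3)$. When both steps succeed, the output $u\in\mathbb B$ satisfies
$$F(u)\ge q_y(u)\ge q_y(u^*)-\varepsilon W_y/16\ge(1-2\varepsilon)F(u^*).$$
Repeat this $\exp(O(R^2/\sqrt\varepsilon))$ times and keep the best point. The exponent in the total running time is
$$O\Big(\frac{R^2}{\sqrt\varepsilon}+\frac{R^{3/2}}{\sqrt\varepsilon}\log^2\frac R\varepsilon\Big)=O\Big(\frac{R^2}{\sqrt\varepsilon}\log^2\frac1\varepsilon\Big).$$
If $|u|<1$, take any chord of the ball through $u$. Since $F$ is convex, one of its endpoints is at least as good as $u$. ∎

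## 4 Final Algorithm

We could apply Theorem 11 directly, with $\xi_i=\kappa p_i$. To handle large $\kappa$, we first restrict to a neighborhood of a data point, as in [15].

Let $L$ be as in Theorem 1, and put $s=\sqrt{2L/\kappa}$. For $o\in P$, an angle $\alpha\in[0,\pi]$ and a vector $u\perp o$, define
$$F_{o,\alpha}(u)=\frac1n\sum_{p\in P:\ |p-o|\le2s}e^{\kappa(\cos\alpha\,\langle p,o\rangle-1)}\,e^{\langle\kappa\sin\alpha\ \Pi_{o^\perp}p,\ u\rangle}.$$
When $|u|=1$, this is a partial sum of $\mathcal G_P(o\cos\alpha+u\sin\alpha)$.

Call $\alpha$ *admissible* if it is a multiple of $\varepsilon s/L$ and $2\sin(\alpha/2)\le s$. There are $O(L/\varepsilon)$ admissible angles. For each of them, the vectors in the exponents have norm at most $\kappa\cdot s\cdot2s=4L$.

---

**Algorithm 2: Mode finding on the sphere**

**Input:** $P$, $\kappa$, $\varepsilon$ and $\rho$.

1. For each $o\in P$ and each admissible $\alpha$, apply Theorem 11 to $F_{o,\alpha}$ on $o^\perp$, with $R=4L$. From its output $u$, form the candidate $o\cos\alpha+u\sin\alpha$.
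2. Return the candidate with the largest value of $\mathcal G_P$.

---

**Lemma 12.** *There are $o\in P$, an admissible $\alpha$ and a unit vector $u\perp o$ with $F_{o,\alpha}(u)\ge(1-8\varepsilon)\mathcal G_P(x^*)$.*

*Proof.* We first find $o\in P$ with $|x^*-o|\le s$.

- Suppose that $L=1+\log\frac1{\varepsilon\rho}$. Some $o$ has $K(x^*,o)\ge\rho\ge e^{-L}$, and this suffices.
- Suppose that $L=1+\kappa$. Some $o$ has $\langle x^*,o\rangle\ge0$, since otherwise $-x^*$ would have higher density. Then $|x^*-o|\le\sqrt2<s$.

A point can be omitted from $F_{o,\alpha}$ only when $s<1$, which forces $L=1+\log\frac1{\varepsilon\rho}$. An omitted point is farther than $s$ from $x^*$, so its kernel value at $x^*$ is at most $\varepsilon\rho$. The retained points therefore contribute at least $(1-\varepsilon)\mathcal G_P(x^*)$.

Write $x^*=o\cos\alpha^*+u\sin\alpha^*$, and round $\alpha^*$ down to an admissible angle $\alpha$. This moves the point by at most $\varepsilon s/L$. Every retained point is within $3s$ of $x^*$, so its squared distance grows by at most $7\varepsilon s^2/L$. Its kernel value is thus multiplied by at least $e^{-7\varepsilon}$. Finally, $(1-\varepsilon)e^{-7\varepsilon}\ge1-8\varepsilon$. ∎

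*Proof of Theorem 1.* By Lemma 12 and Theorem 11, Algorithm 2 returns a $(1-10\varepsilon)$-approximate mode with probability at least $1/2$. It applies Theorem 11 a total of $O(nL/\varepsilon)$ times. Replacing $\varepsilon$ by $\varepsilon/10$ changes $L$ by at most a constant factor. Repeat $O(\log\frac2\delta)$ times and keep the best output. ∎

**Remark 13 (Euclidean space).** The same time bound holds for the kernel $e^{-|x-p|^2}$ on $\mathbb R^d$, with $L=1+\log\frac1{\varepsilon\rho}$. Take $s=\sqrt L$ and use candidates $o+tu$, where $|u|=1$ and $t\in[0,s]$ is a multiple of $\varepsilon s/L$. Each retained kernel equals
$$e^{-t^2-|p-o|^2}\,e^{\langle2t(p-o),u\rangle},$$
and $|2t(p-o)|\le4L$. The proof of Lemma 12 applies with $t$ in place of $\alpha$.

## 5 Lower Bounds

For a random vector $\xi$, write
$$\Lambda(x)=\log\mathbb Ee^{\langle\xi,x\rangle},\qquad\Lambda^*=\max_{x\in\mathbb B}\Lambda(x).$$
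Since $\Lambda$ is convex, this maximum is attained on the sphere. Both reductions encode a hard problem in $\Lambda^*$, and then turn $\xi$ into a point set by the following lemma.

**Lemma 14.** *Let $\kappa\ge1$, $N\ge2$ and $0<\Delta\le1$. Suppose that $\xi\in\mathbb R^m$ always satisfies $|\xi|\le\kappa$. Draw $n\ge(10N\kappa e^\kappa/\Delta)^2$ independent copies $\xi_i$, and let $P$ consist of the points*
$$p_i=\kappa^{-1}\Big(\xi_i,\ \sqrt{\kappa^2-|\xi_i|^2}\;e_i\Big)\in\mathbb S^{m+n-1},$$
*where $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. With probability at least $1-1/N$,*
$$\big|\kappa+\log\max_{|x|=1}\mathcal G_P(x)-\Lambda^*\big|\le\Delta.$$
*The same bound holds for any fixed vectors $\xi_1,\dots,\xi_n$ of norm at most $\kappa$ such that $\frac1n\sum_ie^{\langle\xi_i,x\rangle}$ is within $2\Delta/5$ of $e^{\Lambda(x)}$ for all $x\in\mathbb B$.*

The proof is in Appendix A. We use the lemma as follows. Suppose that the values of $\Lambda^*$ in two cases lie on opposite sides of a known interval of length $\Gamma$. Take $\Delta=\min\{1,\Gamma/10\}$, and take $n$ as small as the lemma allows. Move each $p_i$ by at most $\Delta/\kappa$ to a rational point of the sphere. This changes $\log\mathcal G_P$ by at most $\Delta$.

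Evaluating the KDE at an $e^{-\Gamma/2}$-approximate mode then locates $\Lambda^*$ in an interval of length $4\Delta+\Gamma/2\le0.9\,\Gamma$. This distinguishes the two cases. Since outputs can be evaluated, $O(\log N)$ repetitions reduce the failure probability of a mode finder to $1/N$.

In both reductions $m=O(N)$, and $\mathrm{poly}(N)$ bits of precision suffice. So the instance has size $\mathrm{poly}(N,e^\kappa,1/\Delta)$.

### 5.1 Reduction from Tensor PCA

**Lemma 15.** *Let $1\le\kappa=O(N^{2/3})$. From a tensor PCA input we can construct an efficiently samplable vector $\xi\in\mathbb R^{3N}$ with $|\xi|\le\kappa$ and the following property. With probability $1-o(1)$ over the input, the values of $\Lambda^*$ in the null and planted cases lie on opposite sides of a known interval of length $\Gamma=\Theta(\kappa^3/N^2)$.*

*Proof.* Let $Y$ be the input tensor, and let $\|Y\|$ be its maximum over three unit arguments. We use two standard consequences of Gaussian comparison and concentration [20]. With probability $1-o(1)$, we have $\|G\|\le4\sqrt N$, and all singular values of the $N\times N^2$ flattening of $G$ lie in $[N-2\sqrt N,\,N+2\sqrt N]$.

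*Normalizing the tensor.* Let $C$ be the Gram matrix of the slices $Y(\cdot,\cdot,e_k)$. The planted term moves the singular values by at most $10\sqrt N$. So in both cases the eigenvalues of $C^{1/2}$ are $(1+o(1))N$. Define
$$\widetilde Y(x,x',x'')=Y(x,x',C^{-1/2}x''),\qquad\tau=\|\widetilde Y\|.$$
Then $\|\widetilde Y(\cdot,\cdot,x'')\|_F=|x''|$ for every $x''$, and $\tau=(1+o(1))\|Y\|/N$. For large $N$,
$$\tau\le\frac{4.1}{\sqrt N}\ \text{ in the null case},\qquad\frac{5.9}{\sqrt N}\le\tau\le\frac{15}{\sqrt N}\ \text{ in the planted case}.$$

*The random vector.* Put $\theta=\kappa/(61\sqrt N)$, so that $\theta=O(N^{1/6})$ and $\theta\tau=o(1)$. For independent $g,g'\sim\mathcal N(0,I_N)$, let
$$\xi_0=\theta\,\big(g,\ g',\ \widetilde Y(g,g',\cdot)\big).$$
Fix $X=(x,x',x'')$ with $|X|\le2$. Define
$$B=\theta\,\widetilde Y(\cdot,\cdot,x''),\qquad J=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad b=\theta\,(x,x').$$
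With $h=(g,g')$, we have $\langle\xi_0,X\rangle=\langle b,h\rangle+\frac12h^\top Jh$. Also $\|B\|_{\mathrm{op}}\le2\theta\tau=o(1)$ and $\|B\|_F=\theta|x''|$. Gaussian integration gives
$$\begin{aligned}\log\mathbb Ee^{\langle\xi_0,X\rangle}&=-\tfrac12\log\det(I-B^\top B)+\tfrac12b^\top(I-J)^{-1}b\\&=\tfrac12\theta^2|X|^2+\theta^3\,\widetilde Y(x,x',x'')+O(\theta^4\tau^2).\end{aligned} \tag{4}$$

*Truncation.* Let $\xi=\xi_0$ if $|\xi_0|\le\kappa$, and let $\xi=0$ otherwise. If $|g|,|g'|\le2\sqrt N$, then
$$|\xi_0|^2\le\theta^2(8N+16N^2\tau^2)\le3608\,\theta^2N\le\kappa^2.$$
So truncation occurs with probability at most $2e^{-N/2}$. Apply Cauchy–Schwarz, using (4) at $2X$. Uniformly for $|X|\le1$, truncation changes the moment generating function by at most $e^{O(\theta^2)-\Omega(N)}=e^{-\Omega(N)}$. Before truncation this function is at least $1$, since $\xi_0$ is centered. Its logarithm therefore also changes by at most $e^{-\Omega(N)}$.

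*The gap.* On the unit ball, $\widetilde Y(x,x',x'')$ has maximum $\tau/(3\sqrt3)$, attained on the sphere. Since $\theta^3/\sqrt N=\Omega(N^{-2})$, equation (4) yields
$$\Lambda^*=\frac{\theta^2}2+\frac{\theta^3\tau}{3\sqrt3}+o\Big(\frac{\theta^3}{\sqrt N}\Big).$$
Because $1.8/(3\sqrt3)>1/3$, we may take $\Gamma=\theta^3/(3\sqrt N)$. ∎

*Proof of Theorem 2.* We may assume that $\delta$ is small.

For part 1, take $\kappa=1$ and $\varepsilon=\Gamma/4=\Theta(N^{-2})$. Then $1-\varepsilon\ge e^{-\Gamma/2}$, and the instance has size $\mathrm{poly}(N)$. The supposed algorithm would solve tensor PCA in time $\exp(O(N^{1-2\delta}))$.

For part 2, take $\kappa=C_\varepsilon N^{2/3}$, with $C_\varepsilon$ large enough that $e^{-\Gamma/2}\le1-\varepsilon$. Then $n,d=\exp(O(N^{2/3}))$. The supposed algorithm would solve tensor PCA in time $\exp(O(N^{2/3}+N^{1-2\delta/3}))$. ∎

### 5.2 Reduction from Maximum Cut

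We use the following consequence of Dinur's PCP theorem [7] and the linear-size reductions of Papadimitriou and Yannakakis [18]. There are constants $b\ge1$ and $0<\gamma\le1$, and a polynomial-time reduction with these properties.

- It maps a 3-CNF formula of size $\ell$ to an integer $k$ and a graph with $N\le\ell\,\mathrm{polylog}\,\ell$ vertices and maximum degree at most $b$.
- If the formula is satisfiable, some cut has at least $k$ edges.
- Otherwise, every cut has at most $k-\gamma N$ edges.

Distinguishing these cases is NP-hard. By the sparsification lemma [10], randomized ETH rules out time $\exp(O(N^{1-\delta}))$ for it, for every $\delta>0$.

The reduction uses the fact that the moment generating function of random signs favors vectors whose coordinates have equal magnitude. The next lemma, proved in Appendix A, makes this quantitative.

**Lemma 16.** *Let $0<\theta\le\sqrt N$, and let $x\in\mathbb S^{N-1}$. Let $\bar x\in\{\pm N^{-1/2}\}^N$ have the signs of $x$. Then*
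$$\sum_i\log\cosh(\theta x_i)\le N\log\cosh\frac\theta{\sqrt N}-\frac{\theta^4}{50N}\,|x-\bar x|^2 .$$

**Lemma 17.** *Let $1\le\kappa\le N$. From such a graph we can construct an efficiently samplable vector $\xi\in\mathbb R^N$ with $|\xi|\le\kappa$. The values of $\Lambda^*$ in the two cases lie on opposite sides of a known interval of length $\Gamma=\Theta(\kappa^4/N^3)$.*

*Proof.* Put $\theta=\kappa/(2\sqrt N)$ and $\mu=\gamma\theta^4/(100b^2N)$. With independent uniform signs $\sigma_i$ and $\sigma_{ij}$, define
$$\xi=\theta\sum_i\sigma_ie_i+\sqrt\mu\sum_{\text{edges }ij}\sigma_{ij}(e_i-e_j).$$
Each coordinate has magnitude at most $\theta+b\sqrt\mu\le2\theta$, so $|\xi|\le\kappa$. By independence,
$$\Lambda(x)=\sum_i\log\cosh(\theta x_i)+\sum_{\text{edges }ij}\log\cosh\big(\sqrt\mu\,(x_i-x_j)\big).$$
Let $\Lambda_0=N\log\cosh(\theta/\sqrt N)+2\mu k/N$. We use the bounds $t^2/2-t^4/12\le\log\cosh t\le t^2/2$.

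Suppose that some cut has at least $k$ edges. Evaluate $\Lambda$ at its sign vector, scaled to unit length. Since $k\le bN/2$ and $\mu/N\le\gamma/(100b^2)$,
$$\Lambda^*\ge\Lambda_0-\frac{4\mu^2k}{3N^2}\ge\Lambda_0-\frac{\mu\gamma}2 .$$

Now suppose that every cut has at most $k-\gamma N$ edges. The form $Q(x)=\sum_{\text{edges }ij}(x_i-x_j)^2$ has operator norm at most $2b$. For a unit vector $x$, put $h=|x-\bar x|$. Then
$$Q(x)\le Q(\bar x)+4bh\le4k/N-4\gamma+4bh.$$
By Lemma 16,
$$\Lambda(x)\le\Lambda_0-2\mu\gamma+2\mu bh-\frac{\theta^4h^2}{50N}\le\Lambda_0-2\mu\gamma+\frac{50N\mu^2b^2}{\theta^4}=\Lambda_0-\frac{3\mu\gamma}2 .$$
So we may take $\Gamma=\mu\gamma$. ∎

*Proof of Theorem 3.* We may assume that $\delta$ is small. Apply Lemmas 14 and 17 with the following parameters.

1. Take $\kappa=1$ and $\varepsilon=\Gamma/4=\Theta(N^{-3})$. The instance has polynomial size, and the supposed algorithm takes time $\exp(O(N^{1-3\delta}))$.
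2. Take $\kappa=CN^{3/4}$. A large constant $C$ makes $\Gamma$ exceed any given constant. We have $\log n=O(N^{3/4})$, so the time is $\exp(O(N^{3/4}+N^{1-3\delta/4}))$.
3. Take $\kappa=N^{1-\delta/5}$. Then $\Gamma=\Theta(N^{1-4\delta/5})$, which exceeds $2(\log n)^{1-\delta}$ for large $N$. Time polynomial in $n$ and $d$ is $\exp(O(N^{1-\delta/5}))$.

Each case contradicts randomized ETH.

For NP-hardness, we make the first construction deterministic. Replace the signs by an $8$-wise independent family, using an explicit sample space of size $\mathrm{poly}(N)$ [1].

For $x\in\mathbb B$, the variable $t=\langle\xi,x\rangle$ satisfies $|t|\le1$. It is a signed sum whose squared coefficients total at most $\theta^2+2b\mu=O(1/N)$. Its first eight moments agree under the two distributions, and $\mathbb Et^8=O(N^{-4})$. Taylor expansion to degree seven shows that $\mathbb Ee^t$ changes by $O(N^{-4})$. This is $o(\Delta)$, since $\Delta=\Theta(N^{-3})$.

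List the sample space repeatedly until $n$ is as large as Lemma 14 requires, and apply the last sentence of that lemma. Then $n=\mathrm{poly}(N)$ and $1/n\le\Gamma/4$. So a $(1-1/n)$-approximate mode decides the cut problem. ∎

## A Technical Proofs

*Proof of Lemma 14.* Put $F_n(x)=\frac1n\sum_ie^{\langle\xi_i,x\rangle}$. The function $t\mapsto e^t-1$ vanishes at zero and is $e^\kappa$-Lipschitz on $[-\kappa,\kappa]$. Let $\sigma_i$ be independent uniform signs. Symmetrization and the contraction principle [14, Theorem 4.12] give
$$\mathbb E\sup_{x\in\mathbb B}\big|F_n(x)-e^{\Lambda(x)}\big|\le\frac{4e^\kappa}n\,\mathbb E\Big|\sum_i\sigma_i\xi_i\Big|\le\frac{4\kappa e^\kappa}{\sqrt n}\le\frac{2\Delta}{5N}.$$
So with probability at least $1-1/N$, this supremum is at most $2\Delta/5$. The rest of the proof is deterministic.

For a unit vector $(x,x')\in\mathbb R^m\times\mathbb R^n$,
$$e^\kappa\mathcal G_P(x,x')=\frac1n\sum_i\exp\Big(\langle\xi_i,x\rangle+\sqrt{\kappa^2-|\xi_i|^2}\;x_i'\Big).$$
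Each exponent is at most $\kappa$, with or without its second term. Hence
$$\big|e^\kappa\mathcal G_P(x,x')-F_n(x)\big|\le\frac{\kappa e^\kappa}n\sum_i|x_i'|\le\frac{\kappa e^\kappa}{\sqrt n}\le\frac\Delta{10}.$$
Every $x\in\mathbb B$ extends to a unit vector $(x,x')$. Therefore $e^\kappa\max\mathcal G_P$ is within $\Delta/2$ of $e^{\Lambda^*}$. Since $e^{\Lambda^*}\ge e^{\Lambda(0)}=1$ and $\Delta\le1$, their logarithms differ by at most $\Delta$. ∎

*Proof of Lemma 16.* Let $\psi(v)=\log\cosh\sqrt v$ for $v\ge0$. The product formula for $\cosh$ gives
$$\psi(v)=\sum_{j\ge1}\log\Big(1+\frac{4v}{(2j-1)^2\pi^2}\Big).$$
Every term is concave. So the gap between $\psi$ and its tangent at $v_0=\theta^2/N\le1$ is at least the corresponding gap for the first term. With $a=4/\pi^2$ and $\zeta=(1+av)/(1+av_0)$, this gives
$$\psi(v_0)+\psi'(v_0)(v-v_0)-\psi(v)\ge\zeta-1-\log\zeta\ge(\sqrt\zeta-1)^2 .$$

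Since $a<1/2$ and $v_0\le1$,
$$(\sqrt\zeta-1)^2=\frac{a^2(v-v_0)^2}{(1+av_0)\big(\sqrt{1+av}+\sqrt{1+av_0}\big)^2}\ge\frac{a^2(v-v_0)^2}{7.5\,(1+v)}.$$
We also have $(\sqrt v+\sqrt{v_0})^2\ge v+v_0\ge v_0(1+v)$ and $a^2/7.5\ge1/50$. The gap is therefore at least
$$\frac{v_0}{50}\big(\sqrt v-\sqrt{v_0}\big)^2 .$$

Apply this with $v=\theta^2x_i^2$, and sum over $i$. The linear terms cancel because $|x|=1$. Finally, $\sum_i(\theta|x_i|-\sqrt{v_0})^2=\theta^2|x-\bar x|^2$, which gives the claim. ∎
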